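# Finite-range dependence in a randomly rotated panorama: possible for three pixels, impossible for four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censi and Scaramuzza [1] showed that, when a camera rotates uniformly, every statistic of two pixels is a function of their distance. Their calibration method assumes that this function is informative. We ask which functions a single static panorama can produce, and how uninformative it can be. Fix $0<\varepsilon<\pi$, and allow all Borel panoramas on a sphere of dimension at least two. On distances at least $\varepsilon$, we characterize the correlations of balanced black-and-white panoramas up to a positive factor. For every histogram, we construct a panorama in which any two pixels at distance at least $\varepsilon$ are exactly independent. For the balanced black-and-white histogram, independence can be extended to any two $\varepsilon$-separated groups with three pixels in total. With four pixels in total, it fails for every nonconstant panorama.

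## 1 Definitions

Background on spherical harmonics can be found in [2, 3].

We work on the sphere $\mathbb S^m$, $m\ge2$, with geodesic distance $d$ and uniform probability measure. The rotation $\mathbf R$ is uniform on $\mathsf{SO}(m+1)$, and $\varepsilon\in(0,\pi)$ is fixed. Functions on the sphere that agree almost everywhere are identified. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean or Frobenius norm.

**Definition 1.** A *panorama* is a Borel function $h:\mathbb S^m\to[-1,1]$. The *reading* of the pixel $s\in\mathbb S^m$ is $y(s)=h(\mathbf Rs)$, and its law is the *histogram*. The *correlation* is
$$f_h(t)=\mathbb E\{y(s)y(s')\},\qquad d(s,s')=t.$$
A panorama is *binary* if its values are $\pm1$, and *balanced* if $\int h=0$.

This is the model of [1, Proposition 2], with an environment that does not depend on the position of the camera.

**Definition 2.** A *coloring* with $q$ colors is a Borel map $u$ from $\mathbb S^m$ to the probability vectors in $\mathbb R^q$. It is *pure* if its values are standard basis vectors. It is *strict* if its coordinates are bounded below by a positive constant.

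**Definition 3.** A *noisy panorama* consists of a strict coloring $u$ and probability measures $\mu_1,\dots,\mu_q$ on $[-1,1]$. Given $\mathbf R$, each pixel $s$ draws its reading independently from $\sum_a u_a(\mathbf Rs)\mu_a$.

**Definition 4.** A panorama is *$k$-wise $\varepsilon$-dependent* if $(y(s))_{s\in A}$ and $(y(s))_{s\in B}$ are independent whenever $|A|+|B|\le k$ and $d(A,B)\ge\varepsilon$.

**Definition 5.** Let $\sigma\in\mathsf{SO}(m+1)$ be the half-turn that negates the first two coordinates. A function $w$ is *odd* if $w\circ\sigma=-w$. A coloring with two colors is *symmetric* if $u_1-u_2$ is odd.

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, with dimension $n_\ell$ and Laplace eigenvalue $\lambda_\ell=\ell(\ell+m-1)$. The projection $\Pi_\ell$ onto it has kernel $n_\ell P_\ell(d(x,z))$, where $|P_\ell|\le P_\ell(0)=1$. For $m=2$, $P_\ell(t)$ is the Legendre polynomial evaluated at $\cos t$. We use three standard facts.

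**(H1)** For $u,v\in L^2(\mathbb S^m;\mathbb R^q)$ and $d(s,s')=t$,
$$C(u,v)(t)\triangleq\mathbb E\{u(\mathbf Rs)\,v(\mathbf Rs')^{\mathsf T}\}=\sum_\ell P_\ell(t)\int(\Pi_\ell u)(\Pi_\ell v)^{\mathsf T}.$$
We write $C(u)=C(u,u)$. For a coloring, this matrix is the joint law of the colors drawn by two distinct pixels.

**(H2)** A product of harmonics of degrees $i$ and $j$ contains only degrees $\ell$ with $|i-j|\le\ell\le i+j$. The product $P_iP_j$ is a convex combination of the corresponding $P_\ell$.

**(H3)** As $\ell\to\infty$, $P_\ell(t)\to0$ for $0<t<\pi$. Moreover, for continuous $g$,
$$n_\ell\iint g(d(x,z))\,P_\ell(d(x,z))^2\,dx\,dz\;\longrightarrow\;\frac1\pi\int_0^\pi g(t)\,dt .$$
Both follow from Darboux's asymptotic formula [3, Theorem 8.21.8].

**Definition 6.** The space $\mathcal A$ consists of the scalar or matrix functions on $[\varepsilon,\pi]$ of the form $E=\sum_\ell E_\ell P_\ell$ with $\sum_\ell|E_\ell|<\infty$. The norm $\|E\|_{\mathcal A}$ is the infimum of this sum over all representations of $E$.

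This norm dominates the uniform norm. By (H1),
$$\|C(u,v)\|_{\mathcal A}\le\sum_\ell\|\Pi_\ell u\|\,\|\Pi_\ell v\|\le\|u\|\,\|v\|,\tag{1}$$
$$\|C(u)-C(v)\|_{\mathcal A}\le\|u-v\|\,(\|u\|+\|v\|).\tag{2}$$

## 2 Main results

The first result says that sensor noise can be replaced by fixed texture, without changing any pairwise statistic at distances $\varepsilon$ and above.

**Proposition 7.** *For every noisy panorama there is a panorama with the same joint law of $(y(s),y(s'))$ for all pixels with $d(s,s')\ge\varepsilon$. In particular, taking $q=1$, every probability measure on $[-1,1]$ is the histogram of a 2-wise $\varepsilon$-dependent panorama.*

In the latter panoramas, a camera whose pixels are $\varepsilon$-separated measures the same similarity for all pairs, whichever pairwise statistic it uses. Some restriction on the distance is necessary, because $f_h$ is continuous at $0$.

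The second result is a converse to [1, Proposition 2].

**Proposition 8.** *A function $F:[\varepsilon,\pi]\to\mathbb R$ has a positive multiple that is the correlation, on $[\varepsilon,\pi]$, of a balanced binary panorama if and only if $F\in\mathcal A$. More precisely, there is $c=c(m,\varepsilon)>0$ such that every $F$ with $\|F\|_{\mathcal A}\le c$ is the correlation, on $[\varepsilon,\pi]$, of an odd binary panorama.*

For example, $F(t)=-c\cos t$ gives a panorama in which correlation strictly increases with distance on $[\varepsilon,\pi]$.

The third result determines the number of pixels at which long-range dependence must appear.

**Proposition 9.** *A nonconstant $k$-wise $\varepsilon$-dependent panorama exists if and only if $k\le3$. More precisely:*

*(a) There is a balanced binary panorama that is 3-wise $\varepsilon$-dependent.*

*(b) For every nonconstant panorama and all nonempty open sets $U,U'\subset\mathbb S^m$, there are $s_1,s_2\in U$ and $s_3,s_4\in U'$ such that $(y(s_1),y(s_2))$ and $(y(s_3),y(s_4))$ are dependent.*

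We claim no regularity for the constructed panoramas beyond measurability. Part (b) uses two pairs of nearby pixels. We do not settle whether all quadruples of *mutually* $\varepsilon$-separated pixels can be independent, or whether (a) holds for other kinds of histogram.

The relation between pixel similarity and angle in real scenes was measured in [4]. Uniqueness results for ordinal embedding on the sphere [1, 5] start from correctly ordered distances. The realizability of two-point functions has been studied for random sets [6], where mixing makes the problem convex; mixing is not available for a single panorama. On the sphere, [7] optimizes the correlation of a two-coloring at one distance, and [8] generates patterns with prescribed spectra numerically.

The closest predecessors of Proposition 7 are the purification theorems of [9] and [10]. They preserve finitely many integrals and finitely many marginals, respectively. Those constraints are linear, whereas ours form a continuum of quadratic constraints. In contrast with Proposition 9, stationary processes on $\mathbb Z$ can have zero entropy and be $k$-wise independent for any given $k$ [11]. We know of no earlier version of Propositions 7–9. Borrowed techniques are credited in the proof overviews.

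## 3 Proof of Propositions 7 and 8

### 3.1 Proof overview

In this section, identities involving $C$ are meant on $[\varepsilon,\pi]$. For a fixed number of colors, consider the sets of functions $C(u)\in\mathcal A$ produced by pure, strict, and arbitrary colorings. From the definitions and (2),
$$\text{pure}\ \subset\ \text{arbitrary}\ \subset\ \overline{\text{strict}}.$$

Proposition 10 fills small caps with fine concentric rings. A pattern confined to a small cap has no self-correlation beyond $\varepsilon$, and this gives
$$\text{arbitrary}\ \subset\ \overline{\text{pure}}.$$

The main step is to make this approximation exact. Proposition 11 cancels any small error in $\mathcal A$ by a uniformly small change of the coloring. We add harmonics orthogonal to those already present. This can only increase the power spectrum, but Lemma 12 shows that increases suffice, because distances below $\varepsilon$ are unconstrained.

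A strict coloring has room for a uniformly small change. Alternating the two steps (Proposition 13) and passing to the limit, we obtain
$$\text{strict}\ \subset\ \text{pure}\ \subset\ \text{arbitrary}\ \subset\ \overline{\text{strict}}.$$

Reaching extreme values through successive oscillations is the scheme of convex integration; see, e.g., [12]. The device of randomizing, truncating and iterating in Proposition 11 comes from de Leeuw, Kahane and Katznelson [13].

### 3.2 Proof details

**Proposition 10.** *For every coloring $u$ there are pure colorings $c_n$ such that $c_n\to u$ weakly in $L^2$ and $C(c_n)\to C(u)$ in $\mathcal A$. If $u$ is symmetric, the $c_n$ can be chosen symmetric.*

*Proof:* The two requirements define a metrizable topology on colorings, and we must show that the pure colorings are dense. By (2), convergence in $L^2$ implies convergence in this topology.

Approximate $u$ by a continuous coloring and apply the Vitali covering theorem. This reduces the problem to a coloring that is constant on each of finitely many disjoint caps of diameter less than $\varepsilon$, and pure elsewhere. By induction on the number of caps, it is enough to make $u$ pure on one cap $D$ without changing it outside $D$.

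Let $o$ be the center of $D$ and $p$ the value of $u$ on $D$. Cut $D$ into $n$ concentric annuli of equal width. Cut each annulus into $q$ concentric rings with areas proportional to $p_1,\dots,p_q$, and give each ring the corresponding color. Call the result $u+\nu_n$. The functions $\nu_n$ are uniformly bounded, supported in $D$, radial about $o$, and tend weakly to zero. We have
$$C(u+\nu_n)-C(u)=C(u,\nu_n)+C(\nu_n,u)+C(\nu_n).$$
The last term vanishes on $[\varepsilon,\pi]$. The sequences $(\|\Pi_\ell\nu_n\|)_\ell$ have bounded sums of squares and tend to zero termwise. By (1), the other two terms therefore tend to zero in $\mathcal A$.

In the symmetric case, choose the caps in $\{x:x_1>0,\ \sigma x\ne-x\}$ and extend the coloring by symmetry. The perturbation is now $\nu_n-\nu_n\circ\sigma$. The only terms of a new kind are $C(\nu_n,\nu_n\circ\sigma)$ and its transpose. Since $\nu_n$ is radial, $\Pi_\ell\nu_n$ is a constant vector times $P_\ell(d(\cdot,o))$. Hence
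$$\|C(\nu_n,\nu_n\circ\sigma)\|_{\mathcal A}\le\sum_\ell\|\Pi_\ell\nu_n\|^2\,|P_\ell(d(o,\sigma o))|.$$
Each term tends to zero as $n\to\infty$. The tails are uniformly small by (H3), because $\sigma o\ne\pm o$. □

**Proposition 11.** *For every $r\ge1$ there is $\eta_0=\eta_0(m,\varepsilon,r)>0$ with the following property. Let $u\in L^2(\mathbb S^m;\mathbb R^r)$ satisfy $\|u\|\le1$. Let $E\in\mathcal A$ take values in the symmetric $r\times r$ matrices, with $\|E\|_{\mathcal A}\le\eta\le\eta_0$. Then there is an odd function $w$ such that*
$$C(u+w)=C(u)+E,\qquad \|w\|_\infty\le13\,\eta^{1/8}.$$

*Proof:* Assume $\eta>0$. The constants $K_i$ depend only on $m,\varepsilon,r$. We first halve the error, assuming only that $\|u\|\le2$.

The trace of $\sigma$ on $\mathcal H_\ell$ is $n_\ell\int P_\ell(d(x,\sigma x))\,dx$, which is $o(n_\ell)$ by (H3). So the odd harmonics of degree $\ell$ form a space of dimension $(\frac12+o(1))n_\ell$. Let $W_\ell$ be its subspace orthogonal to the $r$ components of $\Pi_\ell u$. Since $n_\ell\to\infty$, there is $L=L(m,r)$ such that
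$$\dim W_\ell\ge\max(r,\,n_\ell/4)\qquad\text{for }\ell>L.$$

By Lemma 12 below, $E=\sum_{\ell>L}M_\ell P_\ell$ with $M_\ell$ positive semidefinite and $\sum\operatorname{tr}M_\ell\le K_1\eta$. Independently for each $\ell>L$, choose a uniformly random orthonormal $r$-tuple $Y_\ell$ in $W_\ell$, regarded as an $\mathbb R^r$-valued function. Put
$$v=\sum_{\ell>L}M_\ell^{1/2}Y_\ell.$$
By (H1), every outcome satisfies $C(u+v)=C(u)+E$.

Fix a point $x$ and a coordinate $a$, and let $X_\ell=(M_\ell^{1/2}Y_\ell)_a(x)$. This variable has the law of $(M_\ell)_{aa}^{1/2}\,Y(x)$, where $Y$ is uniform on the unit sphere of $W_\ell$. Evaluation at $x$ has norm at most $\sqrt{n_\ell}$ on $W_\ell$, so
$$\mathbb E\{Y(x)^6\}\le15\,(n_\ell/\dim W_\ell)^3\le15\cdot4^3.$$
The $X_\ell$ are independent and symmetric. The inequalities of Khintchine and Minkowski give, for any finite sum,
$$\mathbb E\Big\{\Big(\sum X_\ell\Big)^6\Big\}\le15\Big(\sum\mathbb E\{X_\ell^6\}^{1/3}\Big)^3\le K_2\,\eta^3.$$
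Integrating in $x$ and using Fatou's lemma, we find an outcome with $\int|v|^6\le K_3\eta^3$.

Let $v'$ equal $v$ where $|v|\le\eta^{1/8}$, and zero elsewhere. Then $v'$ is odd, and
$$\|v-v'\|^2\le\eta^{-1/2}\int|v|^6\le K_3\,\eta^{5/2}.$$
By (2), the remaining error $E'=C(u)+E-C(u+v')$ satisfies $\|E'\|_{\mathcal A}\le K_4\eta^{5/4}$. This is at most $\eta/2$ if $\eta_0$ is small.

Repeat the construction with $(u+v',E',\eta/2)$ in place of $(u,E,\eta)$, and continue indefinitely. The uniform norms of the corrections add up to at most
$$\sum_{j\ge0}(2^{-j}\eta)^{1/8}\le13\,\eta^{1/8}.$$
If $13\eta_0^{1/8}\le1$, all the intermediate functions have $L^2$ norm at most $2$, as required. The sum $w$ of the corrections satisfies the claim, by (2). □

**Lemma 12.** *Given $L$ and $r$, there is $K=K(m,\varepsilon,L,r)$ such that every symmetric $r\times r$ matrix function $E\in\mathcal A$ can be written on $[\varepsilon,\pi]$ as $\sum_{\ell>L}M_\ell P_\ell$, with $M_\ell$ positive semidefinite and $\sum\operatorname{tr}M_\ell\le K\|E\|_{\mathcal A}$.*

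*Proof:* Call a summable sequence $(b_\ell)$ *invisible* if $\sum b_\ell P_\ell$ vanishes on $[\varepsilon,\pi]$. The Laplacian is a local operator. Hence, if $(b_\ell)$ is invisible and rapidly decreasing, so is $(Q(\lambda_\ell)b_\ell)$ for every polynomial $Q$.

Let $\psi\ge0$ be a smooth radial bump whose support has diameter less than $\varepsilon$. Take it narrow enough that $\chi_\ell=\|\Pi_\ell\psi\|^2$ is positive for all $\ell\le L$. By (H1), the function $\chi=\sum\chi_\ell P_\ell$ is nonnegative on $[0,\pi]$. Its coefficient sequence is invisible and rapidly decreasing. We derive two families of invisible sequences from it.

For $j\le L$, Lagrange interpolation gives an invisible sequence $b^j_\ell=Q_j(\lambda_\ell)\chi_\ell$ such that $b^j_\ell=\delta_{j\ell}$ for $\ell\le L$.

For $j>L$, expand $\chi P_j=\sum_\ell e^j_\ell P_\ell$ on $[0,\pi]$. The sequence $e^j$ is invisible and rapidly decreasing, and it is nonnegative by (H2). Its $j$-th term is $n_j\iint\chi P_j^2$. This is positive and has a positive limit by (H3), so $\inf_je^j_j>0$. With $Q(\lambda)=\prod_{i\le L}(\lambda-\lambda_i)$, define
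$$b^j_\ell=\frac{Q(\lambda_\ell)\,e^j_\ell}{Q(\lambda_j)\,e^j_j}.$$
This sequence is invisible and nonnegative, vanishes for $\ell\le L$, and has $b^j_j=1$. For $\ell>L$, $Q(\lambda_\ell)$ is comparable to $\ell^{2L+2}$. Applying (H2) to each product $P_iP_j$ therefore gives
$$\sum_\ell b^j_\ell\le K'\sum_i\chi_i(1+i)^{2L+2}<\infty,$$
with $K'$ independent of $j$.

Now write $E=\sum E_\ell P_\ell$ with $E_\ell$ symmetric and $\sum|E_\ell|\le2\|E\|_{\mathcal A}$. Set
$$E'_\ell=E_\ell-\sum_{j\le L}b^j_\ell E_j,\qquad M_\ell=E'_\ell+\sum_{j>L}b^j_\ell\,|E'_j|\,I.$$
Both sequences represent $E$ on $[\varepsilon,\pi]$ and vanish for $\ell\le L$. Each $M_\ell$ dominates $E'_\ell+|E'_\ell|I$, which is positive semidefinite. The trace bound follows from the uniform bound on $\sum_\ell|b^j_\ell|$. □

**Proposition 13.** *Let $u$ be a strict coloring, $g\in L^2(\mathbb S^m;\mathbb R^q)$, and $\gamma>0$. There are a strict coloring $u'$ and a pure coloring $c$ such that*
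$$C(u')=C(u),\qquad \sum_a|u'_a-c_a|\le\gamma\ \text{ pointwise},\qquad |\langle c-u,g\rangle|\le\gamma.$$
*If $u$ is symmetric, both can be chosen symmetric.*

*Proof:* The case $q=1$ is trivial. Let $p=\int u$. For small $\beta>0$, the function $\bar u=(u-\beta p)/(1-\beta)$ is a coloring with mean $p$. Let $c_n$ be the pure colorings that Proposition 10 gives for $\bar u$, and put
$$v_n=(1-\beta)\Big(c_n-\int c_n\Big).$$
Then $\|v_n\|\le1$, and in $\mathcal A$,
$$C(v_n)\longrightarrow(1-\beta)^2\big(C(\bar u)-pp^{\mathsf T}\big)=C(u-p).$$

Both $v_n$ and $u-p$ take values in the hyperplane of vectors with coordinate sum zero. Apply Proposition 11 in that hyperplane. For large $n$, it gives odd functions $w_n$, tending uniformly to zero, with $C(v_n+w_n)=C(u-p)$. Define
$$u'=p+v_n+w_n=\beta p+(1-\beta)c_n+o(1),$$
where the error term is uniform.

For large $n$ this is a strict coloring. Since $v_n+w_n$ has mean zero, $C(u')=pp^{\mathsf T}+C(u-p)=C(u)$. With $c=c_n$, the two quantities to be bounded are at most $2\beta+o(1)$ and $O(\beta)+o(1)$. Choose $\beta$ small and then $n$ large. Every step preserves symmetry. □

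*Proof of Proposition 7:* At stage $j$, the colors are the words in $\{1,\dots,q\}\times\{0,1\}^j$. We construct strict colorings $u^j$ with the following property: two pixels at distance $t\ge\varepsilon$ draw first letters with joint law $C(u)(t)$, followed by independent fair bits.

Start with $u^0=u$. Given $u^j$, apply Proposition 13 with $\gamma=2^{-j}$ to obtain a strict coloring $\tilde u^j$ and a pure coloring $c^j$. Define $u^{j+1}$ by dividing the weight of each word in $\tilde u^j$ equally between its two extensions. This preserves the required property.

We choose the test function $g$ as follows. At stage $0$, take $g=0$. At stage $j\ge1$, let $g(x)$ be the indicator vector of the two extensions of the word $c^{j-1}(x)$. Then
$$\langle c^j,g\rangle\ge\langle u^j,g\rangle-2^{-j}=\langle\tilde u^{j-1},c^{j-1}\rangle-2^{-j}\ge1-3\cdot2^{-j}.$$
So $c^j(x)$ extends $c^{j-1}(x)$ outside a set of measure at most $3\cdot2^{-j}$. By the Borel–Cantelli lemma, for almost every $x$ the words $c^j(x)$ converge letter by letter to an infinite word $c(x)$.

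Fix pixels $s,s'$ at distance $t\ge\varepsilon$. The joint law of $c^j(\mathbf Rs)$ and $c^j(\mathbf Rs')$ is within $2^{1-j}$ of $C(u^j)(t)$ in total variation. Each of $\mathbf Rs$ and $\mathbf Rs'$ is uniform, so both words converge almost surely. Consequently, $c(\mathbf Rs)$ and $c(\mathbf Rs')$ have first letters with joint law $C(u)(t)$, followed by independent fair bits.

Let $a(x)$ be the first letter of $c(x)$, and let $\xi(x)\in[0,1]$ be the number whose binary digits are the remaining letters. Define $h(x)$ as the $\xi(x)$-quantile of $\mu_{a(x)}$. This panorama has the required two-pixel laws. □

*Proof of Proposition 8:* Every correlation belongs to $\mathcal A$, by (1).

Conversely, let $\|F\|_{\mathcal A}$ be small. Proposition 11 with $r=1$ and $u=0$ gives an odd function $w$ with $\|w\|_\infty\le\frac12$ and $C(w)=F$. The coloring $u=\frac12(1+w,1-w)$ is strict and symmetric.

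Run the preceding construction without appending bits, taking $u^{j+1}=\tilde u^j$ and $g=c^{j-1}$, and keeping all colorings symmetric. The limit is a symmetric pure coloring $(c_1,c_2)$ with the same function $C$ as $u$. Then $h=c_1-c_2$ is odd and binary, hence balanced, and $f_h=F$ on $[\varepsilon,\pi]$. □

## 4 Proof of Proposition 9

### 4.1 Proof overview

Part (a) follows from Proposition 8 and the half-turn, which cancels all moments of odd order. This is the fold-over trick for two-level orthogonal arrays [14].

For part (b), we consider statistics that are bilinear in the readings of two patches. If pairs of pixels in different patches were independent, the mean square of such a statistic could be computed from the correlation alone. We use weights that oscillate rapidly as a function of the distance between the two pixels. Different frequencies then give statistics that are far apart in mean square. Rotations preserve distance, however, so all these statistics vary slowly with $\mathbf R$. On a compact group, these two properties cannot hold for infinitely many functions.

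The argument is a continuous relative of Rao's bound for orthogonal arrays [14], with compactness in place of a dimension count. Thresholding the panorama guarantees that high frequencies are present, and Lemma 15 selects the ones to use.

### 4.2 Proof details

Let $b$ be a nonconstant binary panorama with correlation $f$, now considered on all of $[0,\pi]$. Let $U,U'$ be nonempty open sets. For $\kappa\in C_c^\infty(U\times U')$, define a function on $\mathsf{SO}(m+1)$ by
$$T\kappa(R)=\iint\kappa(x,z)\,b(Rx)\,b(Rz)\,dx\,dz.$$
If the two patches were rotated independently, the mean square of this statistic would be
$$\|\kappa\|_f^2\triangleq\int\kappa(x,z)\,\kappa(x',z')\,f(d(x,x'))\,f(d(z,z'))\,dx\,dx'\,dz\,dz'.$$
Put $\alpha_\ell=\|\Pi_\ell b\|^2/n_\ell$ and $\Pi_{ij}=\Pi_i\otimes\Pi_j$. By (H1), $f$ is the kernel of $\sum\alpha_\ell\Pi_\ell$, so
$$\|\kappa\|_f^2=\sum_{i,j}\alpha_i\alpha_j\,\|\Pi_{ij}\kappa\|^2.\tag{3}$$
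We prove that this prediction is not even correct up to a constant factor.

**Proposition 14.** *There is no constant $\Lambda\ge1$ such that*
$$\Lambda^{-1}\|\kappa\|_f\le\|T\kappa\|\le\Lambda\|\kappa\|_f\qquad\text{for all }\kappa\in C_c^\infty(U\times U').\tag{4}$$

*Proof:* By Lemma 15 below, there are an integer $N$ and an infinite set $\mathcal L$ of degrees such that
$$\alpha_\ell>0,\qquad\alpha_i\le\alpha_\ell\,(1+|i-\ell|)^N\qquad\text{for all }\ell\in\mathcal L,\ i\ge0.\tag{5}$$
Let $Z_\ell(x,z)=\sqrt{n_\ell}\,P_\ell(d(x,z))$. This is a unit vector in $\mathcal H_\ell\otimes\mathcal H_\ell$, and it is invariant under simultaneous rotation of $x$ and $z$.

We start with an upper bound. Let $\varphi\in C_c^\infty(U\times U')$. The norms $\|\Pi_{i'j'}\varphi\|_\infty$ decrease faster than any power of $1+i'+j'$. By (H2), only the terms with $i'\ge|i-\ell|$ and $j'\ge|j-\ell|$ contribute to $\Pi_{ij}(\varphi Z_\ell)$. Therefore
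$$\|\Pi_{ij}(\varphi Z_\ell)\|\le K_\varphi\,(1+|i-\ell|+|j-\ell|)^{-N-2},$$
with $K_\varphi$ independent of $i,j,\ell$. For $\ell\in\mathcal L$, (5) then gives
$$\frac{\sqrt{\alpha_i\alpha_j}}{\alpha_\ell}\,\|\Pi_{ij}(\varphi Z_\ell)\|\le K_\varphi\,(1+|i-\ell|+|j-\ell|)^{-2}.\tag{6}$$
Summing the squares and using (3), we obtain
$$\sup_{\ell\in\mathcal L}\|\varphi Z_\ell/\alpha_\ell\|_f<\infty.\tag{7}$$

Next we prove a separation bound. Fix a nonzero $\varphi\ge0$, and put $\kappa_\ell=\varphi Z_\ell/\alpha_\ell$. Apply (H3) to the average of $\varphi$ over the pairs at distance $t$. It gives $\delta>0$ such that, for all large $\ell$,
$$\|\Pi_{\ell\ell}(\varphi Z_\ell)\|\ge\langle\varphi Z_\ell,Z_\ell\rangle\ge2\delta.$$
For large $\ell,\ell'\in\mathcal L$, keep only the term $i=j=\ell$ in (3), and apply (6) with $\ell'$ in place of $\ell$. The result is
$$\|\kappa_\ell-\kappa_{\ell'}\|_f\ge2\delta-K_\varphi\,(1+2|\ell-\ell'|)^{-2}.$$
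After replacing $\mathcal L$ by a sparse infinite subset, we have
$$\|\kappa_\ell-\kappa_{\ell'}\|_f\ge\delta\qquad\text{for distinct }\ell,\ell'\in\mathcal L.\tag{8}$$

Now suppose that (4) holds. A change of variables gives
$$T\kappa(R)=\iint\kappa(R^{-1}x,R^{-1}z)\,b(x)\,b(z)\,dx\,dz,$$
so $T\kappa$ is smooth. For $X\in\mathfrak{so}(m+1)$, let
$$\varphi_X(x,z)=\frac{d}{d\tau}\Big|_{\tau=0}\varphi(e^{-\tau X}x,e^{-\tau X}z).$$
This function also belongs to $C_c^\infty(U\times U')$. Since $Z_\ell$ is invariant, the derivative falls only on $\varphi$:
$$\frac{d}{d\tau}\Big|_{\tau=0}T\kappa_\ell(Re^{\tau X})=T(\varphi_XZ_\ell/\alpha_\ell)(R).$$

Apply (7) and the upper bound in (4) to $\varphi$, and to $\varphi_X$ for $X$ in a basis of $\mathfrak{so}(m+1)$. It follows that the functions $T\kappa_\ell$, $\ell\in\mathcal L$, are bounded in the Sobolev space $H^1(\mathsf{SO}(m+1))$. By Rellich's theorem, a subsequence converges in $L^2$. But (8) and the lower bound in (4) keep any two of them at distance at least $\delta/\Lambda$. This is a contradiction. □

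**Lemma 15.** *There are an integer $N$ and an infinite set $\mathcal L$ for which (5) holds.*

*Proof:* If $(\alpha_i)$ were rapidly decreasing, $b$ would agree almost everywhere with a smooth function. That function would take only the values $\pm1$ on a connected sphere, and so would be constant. Hence $\alpha_i(1+i)^N$ is unbounded for some integer $N\ge1$.

For each $n$, let $\ell=\ell(n)$ maximize $\alpha_i(1+|i-n|)^{-N}$ over $i$. The maximum exists and is positive, because $(\alpha_i)$ is nonzero and tends to zero. For every $i$,
$$\alpha_i\le\alpha_\ell\Big(\frac{1+|i-n|}{1+|\ell-n|}\Big)^N\le\alpha_\ell\,(1+|i-\ell|)^N.$$
If the degrees $\ell(n)$ were bounded, the first inequality with $i=n$ would give $\alpha_n=O(n^{-N})$, contrary to the choice of $N$. So $\mathcal L=\{\ell(n):n\ge0\}$ is infinite. □

*Proof of Proposition 9:* For (a), apply Proposition 8 with $F=0$. The rotation $\sigma\mathbf R$ has the same law as $\mathbf R$, and it negates every reading. Hence every product of an odd number of readings has mean zero. If $s_3$ is at distance at least $\varepsilon$ from both $s_1$ and $s_2$, then, writing $y_i=y(s_i)$,
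$$\mathbb E\{y_3\}=\mathbb E\{y_1y_3\}=\mathbb E\{y_2y_3\}=\mathbb E\{y_1y_2y_3\}=0.$$
For variables with values $\pm1$, these identities imply that $y_3$ is independent of $(y_1,y_2)$.

For (b), threshold $h$ to obtain a nonconstant binary panorama $b$. Suppose that every pair of readings in $U$ is independent of every pair in $U'$. Then
$$\mathbb E\{b(\mathbf Rx)\,b(\mathbf Rx')\,b(\mathbf Rz)\,b(\mathbf Rz')\}=f(d(x,x'))\,f(d(z,z'))$$
for all $x,x'\in U$ and $z,z'\in U'$. By Fubini's theorem, (4) holds with $\Lambda=1$, which contradicts Proposition 14.

Finally, since $\varepsilon<\pi$, we can choose $U$ and $U'$ at distance at least $\varepsilon$. Thus no nonconstant panorama is $k$-wise $\varepsilon$-dependent for $k\ge4$. □

## References

[1] A. Censi and D. Scaramuzza. "Calibration by correlation using metric embedding from nonmetric similarities". *IEEE Trans. Pattern Anal. Mach. Intell.* 35 (2013), 2357–2370.

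[2] F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[3] G. Szegő. *Orthogonal Polynomials*. 4th ed. American Mathematical Society, 1975.

[4] E. Grossmann, J. A. Gaspar, and F. Orabona. "Discrete camera calibration from pixel streams". *Comput. Vis. Image Underst.* 114 (2010), 198–209.

[5] E. Coda and E. Arias-Castro. "Theoretical foundations of ordinal spherical multidimensional scaling". arXiv:2609.07852, 2026.

[6] R. Lachièze-Rey and I. Molchanov. "Regularity conditions in the realisability problem with applications to point processes and random closed sets". *Ann. Appl. Probab.* 25 (2015), 116–149.

[7] D. Llamas, D. Chistikov, A. Kent, M. Paterson, and O. Goulko. "The grasshopper problem on the sphere". arXiv:2603.08579, 2026.

[8] M. Casiulis and S. Martiniani. "Fast generation of spectrally-shaped disorder, on the sphere". arXiv:2608.24867, 2026.

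[9] A. Dvoretzky, A. Wald, and J. Wolfowitz. "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games". *Ann. Math. Statist.* 22 (1951), 1–21.

[10] S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp. "Existence of probability measures with given marginals". *Ann. Probab.* 19 (1991), 1781–1797.

[11] L. Flaminio. "Mixing k-fold independent processes of zero entropy". *Proc. Amer. Math. Soc.* 118 (1993), 1263–1269.

[12] C. De Lellis and L. Székelyhidi Jr. "The Euler equations as a differential inclusion". *Ann. of Math.* 170 (2009), 1417–1436.

[13] K. de Leeuw, J.-P. Kahane, and Y. Katznelson. "Sur les coefficients de Fourier des fonctions continues". *C. R. Acad. Sci. Paris Sér. A* 285 (1977), 1001–1003.

[14] A. S. Hedayat, N. J. A. Sloane, and J. Stufken. *Orthogonal Arrays: Theory and Applications*. Springer, 1999.
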